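# Non-crossing Brownian bridges above any concave wall, log-concave random matrices and the Tracy–Widom distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-crossing Brownian bridges conditioned to stay above a moving wall reduce to free fermions for a few special walls, such as the semicircle. We prove that, as the number $N$ of bridges tends to infinity, the one-time local statistics found in those cases hold for every concave wall. After centring and scaling by exact mean values, the top particles converge to the Airy point process, so the highest one has Tracy–Widom fluctuations. The gaps around any single index $k$ with $\min(k,N-k)\to\infty$ converge to those of the sine process, and the lowest particles converge to the hard-wall process. The convergence is uniform in the wall and in the observation time. The wall may have corners, and no relation between its height and $N$ is assumed. We also prove the single-index bulk statement for every Hermitian random matrix with a unitarily invariant log-concave density, with no regularity assumption.

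## I. Introduction

A Brownian bridge forced over a high concave wall stays close to it, and its distance from the wall has the non-Gaussian law found by Ferrari and Spohn [1]. Their model is a caricature of the top line of a non-crossing ensemble, with the wall standing in for the lower lines. It has the right exponents, but not the Tracy–Widom law.

Gautié and Smith [2] placed $N$ non-crossing bridges above a semicircle. A change of variables turns this wall into the square-root barrier of [3], and the particles become free fermions in their ground state. For a high wall and large $N$ they found three regimes: the sine kernel in the bulk, the Airy kernel at the top, and the hard-wall kernel at the bottom. They expected the same behaviour for any concave wall, although the fermionic solution is then unavailable.

Rigorous results exist for the flat wall [4] and for the Dyson Ferrari–Spohn diffusion, which corresponds to a parabola [5–7]. Both are exactly solvable. Beyond such cases, Aggarwal and Huang [8] obtained bulk statistics for smooth boundary data, and Huang [9] studied the edge for general endpoints without a wall.

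In this work we establish all three regimes, at one time and as $N\to\infty$, for every concave wall (Theorem 1). The wall and the observation time may depend on $N$ in any way. The theorem therefore covers low walls, walls comparable to the width $\sqrt{NT}$ of the free ensemble, and arbitrarily high walls.

The proof maps the particles to the spectrum of an invariant log-concave random matrix. In the bulk and at the wall, nothing more is needed (Theorem 2). In particular, each individual bulk gap of any unitarily invariant log-concave Hermitian matrix has the Gaudin–Mehta limit law. The standard results for invariant ensembles assume a one-body potential [10,11] or a smooth pair interaction [12]. Single gaps were treated by Tao [13] for the GUE, and by Erdős and Yau [14] for Wigner matrices and smooth one-body potentials. Here the potential is an arbitrary symmetric convex function of all the eigenvalues. There need be no limiting density, and we do not have the local law required to apply the characterization in [15].

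Section II defines the model, presents the mapping and states the results. Section III shows that the force acting on the particles is locally constant, and deduces that they are locally free fermions. Section IV analyses those fermions and completes the proofs. Section V concludes.

## II. Model, mapping and results

### A. Definition of the model

Let $g$ be a concave Lipschitz function on $[0,T]$ with $g(0)=g(T)=0$, and let $\lambda=-g''$, a finite positive measure. Let $A_1<\dots<A_N$ be standard Brownian bridges from $0$ to $0$, conditioned not to cross and to stay above $g$. Put $x_k(\tau)=A_k(\tau)-g(\tau)$. By the Cameron–Martin formula, the law of these distances is that of $N$ non-crossing Brownian excursions, reweighted by

$$
\exp\Big(-\int\sum_k x_k(\tau)\,\lambda(d\tau)\Big). \tag{1}
$$

We take this as the definition. We fix an observation time $t\in(0,T)$ and write $x_k=x_k(t)$.

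A wall with infinite slopes at its ends, such as the semicircle, is treated by starting and ending the paths on the wall at times $\tau_0$ and $T-\tau_0$, and letting $\tau_0\to0$. Our results do not depend on the Lipschitz constant. By a diagonal argument they pass to any such weak limit that has a density.

### B. Mapping to log-concave matrices

Let $\Delta(x)=\prod_{i<j}(x_j-x_i)$ and $h(x)=\prod_ix_i\prod_{i<j}(x_j^2-x_i^2)$. A probability law is of *class A* if its density is proportional to

$$
\Delta(x)^2e^{-F(x)},\qquad x_1<\dots<x_N, \tag{2}
$$

where $F:\mathbb R^N\to(-\infty,\infty]$ is convex and invariant under permutations. The spectrum of a Hermitian matrix with a unitarily invariant log-concave density is of class A. A law is of *class C* if its density is proportional to

$$
h(x)^2e^{-Q(x)},\qquad 0<x_1<\dots<x_N, \tag{3}
$$

where $Q:\mathbb R^N\to(-\infty,\infty]$ is convex and invariant under permutations and sign changes. Such a law is also of class A, with

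$$
F=Q-2\sum_i\log x_i-2\sum_{i<j}\log(x_i+x_j) \tag{4}
$$

on the positive orthant and $F=\infty$ elsewhere.

Consider the matrices $M=\begin{pmatrix}P&P'\\ \bar P'&-\bar P\end{pmatrix}$, where $P$ is Hermitian and $P'$ is complex symmetric, both of size $N$. They form a Euclidean space of dimension $2N^2+N$ with $|M|^2=\frac12\operatorname{Tr}M^2$. Their eigenvalues come in pairs $\pm x_k$. For a Brownian bridge $M(\tau)$ in this space, the positive eigenvalues are non-crossing excursions [16].

The sum $\sum_kx_k$ in (1) is the norm $\|M\|=\frac12\operatorname{Tr}(M^2)^{1/2}$. Since $\lambda\ge0$, the weight (1) is a log-concave function of the matrix path. Marginals of log-concave laws are log-concave (Prékopa's theorem, see [17]). So $M(t)$ has a log-concave density, invariant under the compact symplectic group. By Weyl's integration formula, **the wall model is of class C**.

### C. Results

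Let $S(x,y)=\frac{\sin\pi(x-y)}{\pi(x-y)}$. We use three limiting processes:

- $(\xi_j)_{j\in\mathbb Z}$, with $\xi_0=0$, lists in increasing order the determinantal process with kernel $S$ under its Palm measure.
- $a_0>a_1>\cdots$ is the Airy point process, so $a_0$ has the GUE Tracy–Widom law.
- $0<\zeta_1<\zeta_2<\cdots$ is the determinantal process with the hard-wall kernel $S(x,y)-S(x,-y)$.

The symbol $\Rightarrow$ denotes convergence of finite-dimensional distributions as $N\to\infty$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

**Theorem 1.** *For each $N$, choose any $T$, any concave wall as in Section II A, and any $t\in(0,T)$.*

*(a) Bulk. If $k=k_N$ satisfies $\min(k,N-k)\to\infty$, then*
$$
\Big(\frac{x_{k+j}-x_k}{\mathbb E(x_{k+1}-x_k)}\Big)_{j\in\mathbb Z}\Rightarrow(\xi_j)_{j\in\mathbb Z}.
$$

*(b) Soft edge. Let $w_N=\mathbb E(x_N-x_{N-1})/\mathbb E(a_0-a_1)$. Then $w_N\asymp N^{-2/3}\,\mathbb Ex_N$ for large $N$, and*
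$$
\Big(\frac{x_{N-j}-\mathbb Ex_N}{w_N}\Big)_{j\ge0}\Rightarrow(a_j-\mathbb Ea_0)_{j\ge0}.
$$

*(c) Hard-wall edge. We have $(x_j/\mathbb Ex_1)_{j\ge1}\Rightarrow(\zeta_j/\mathbb E\zeta_1)_{j\ge1}$.*

**Theorem 2.** *Statement (a) holds for every sequence of laws of class A. Statement (c) holds for every sequence of laws of class C.*

Weak convergence of log-concave laws implies convergence of their moments, a fact we use throughout. So Theorem 1(b) gives

$$
\sup_{T,\,g,\,t}\ \sup_{s}\left|\mathbb P\Big(\frac{x_N-\mathbb Ex_N}{\sqrt{\operatorname{Var}x_N}}\le s\Big)-\mathbb P\Big(\frac{a_0-\mathbb Ea_0}{\sqrt{\operatorname{Var}a_0}}\le s\Big)\right|\longrightarrow0, \tag{5}
$$

where $g$ ranges over concave walls.

Theorem 2 applies, for example, to a Hermitian matrix chosen uniformly from the unit ball of any unitarily invariant norm. It has no counterpart of (b), since the operator-norm ball has hard edges. Convexity is a natural boundary. A corner of the wall at time $t$ adds a multiple of $\sum|x_i|$ to $Q$, and for the one-body weight $e^{-|x|^a}$ the sine kernel holds at the origin exactly when $a\ge1$ [18].

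The proof rests on showing that the forces $\partial_iF$ on neighbouring particles are almost equal. In the bulk and at the wall, monotonicity would make a difference between them persist over all larger scales, and this would compress the particles by a diverging factor. At the top this argument fails, and we use a maximum principle for the Brownian dynamics.

Several tools come from earlier work. Conditioning on the particles outside a window follows [19]. Proposition 8 is close to the theorem of Kuijlaars and Miña-Díaz [20] on conditional measures of the sine process, and its single-index part follows Tao's strategy [13]. Log-concavity was used for line ensembles in [21] and for gaps in [22]. Our maximum principle is a local form of Hamilton's matrix Harnack inequality [23], proved by a two-point argument in the style of [24].

## III. Detailed derivation

### A. Moments and virial identities

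The theorems concern arbitrary sequences, so each law may be replaced by a sufficiently close approximation in total variation. For Theorem 2 we replace $F$, or $Q$, by a Moreau envelope, which has a Lipschitz gradient. For Theorem 1(b) we take $g$ piecewise linear with no corner at $t$.

Write $f_i=\partial_iF$, $q_i=\partial_iQ$, $d_k=x_{k+1}-x_k$ and $\gamma_k=\mathbb Ed_k$. Convexity and symmetry give
$$
f_1\le\dots\le f_N,\qquad 0\le q_1\le\dots\le q_N .
$$
For a vector field $V$, integration by parts gives

$$
\mathbb E\sum_iV_if_i=\mathbb E\Big[\operatorname{div}V+\sum_{i\ne j}\frac{V_i-V_j}{x_i-x_j}\Big]. \tag{6}
$$

In class C this can also be written as $\mathbb E\sum V_iq_i=\mathbb E[\operatorname{div}V+2V\cdot\nabla\log h]$. Our fields are locally Lipschitz and blow up at most like the inverse distance to the boundary of the chamber. The density vanishes quadratically there, so there are no boundary terms. We denote the coordinate vectors by $e_i$.

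**Lemma 3.** *Let $Y=x_{k+m}-x_k$ in class A, or $Y=x_m$ in class C. Then*

$$
\operatorname{Var}Y\le\frac{(\mathbb EY)^2}{2m+1},\qquad \mathbb EY^r\le C_r(\mathbb EY)^r\quad\text{for integers }r\ge-2m. \tag{7}
$$

*In particular, the family of all the variables $Y/\mathbb EY$ is tight in $(0,\infty)$.*

*Proof.* For $k<i<k+m$, the function $(x_{k+m}-x_i)(x_i-x_k)/Y$ is concave. Hence the density (2) is $Y^{2m}$ times a log-concave function. The same holds for (3), with $k=0$ and $x_0=0$. By Prékopa's theorem, $Y$ has density $y^{2m}\varrho(y)$ with $\varrho$ log-concave.

Borell's inequality [25] says that $s\mapsto\Gamma(s)^{-1}\int_0^\infty y^{s-1}\varrho(y)\,dy$ is log-concave. With $p=2m+1$, it gives $\mathbb EY^r\le\frac{\Gamma(p+r)}{\Gamma(p)}(\mathbb EY/p)^r$ for the stated $r$. This implies (7). ∎

Let $B$ be a block of $b$ consecutive indices, and let $y_i$ be $x_i$ minus the mean position of the block. The field $V_i=y_i\mathbf 1_{i\in B}$ gives

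$$
\mathbb E\Big[\frac1b\sum_{i<j\in B}(x_j-x_i)(f_j-f_i)+2\sum_{i\in B,\ l\notin B}\frac{y_i^2}{y_l(y_l-y_i)}\Big]=b^2-1. \tag{8}
$$

Every term is nonnegative. For $B=\{k,k+1\}$ this reads

$$
\mathbb E\Big[\tfrac12d_k(f_{k+1}-f_k)+\sum_{l\ne k,k+1}\frac{d_k^2}{(x_l-x_k)(x_l-x_{k+1})}\Big]=3. \tag{9}
$$

**Lemma 4.** *In class A the following hold.*

*(i) $\gamma_k\asymp\gamma_{k+1}$. In class C, also $\gamma_1\lesssim\mathbb Ex_1$.*

*(ii) $\sum_{l<k}\gamma_k^2/(\mathbb Ex_{k+1}-\mathbb Ex_l)^2\lesssim1$.*

*(iii) Let $R$ be the length spanned by a window of $n$ consecutive particles. Let $Z$ be the total length of the $m\le n/8$ outermost gaps at one of its ends. Then $\mathbb E[Z/R]\lesssim\sqrt{m/n}$.*

*Proof.* The term $l=k+2$ of (9) gives $\mathbb P(d_k>Ld_{k+1})\le6/L$ for $L\ge1$. By tightness, $\gamma_k\lesssim\gamma_{k+1}$, and reflection gives the converse. In class C we have $f_2-f_1\ge2d_1/(x_1x_2)$, so the same argument applies with $x_1$ in place of $d_{k+1}$. This proves (i).

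By tightness, each term in (ii) is at most a constant times the expectation of the corresponding term in (9). This proves (ii).

For (iii), let $Z_j$ be the distance between the $j$-th and $2j$-th particles from the chosen end, where $j\le m$. Take for $B$ the outermost $4j$ particles of the window. Then $\sum_By_i^2\ge jZ_j^2/4$. At least $n/2$ indices $l\notin B$ have denominators at most $R^2$ in (8). Hence $\mathbb E[Z_j^2/R^2]\le64j/n$. Take square roots and sum over $j=1,2,4,\ldots\le m$. ∎

### B. The force in the bulk and at the wall

**Proposition 5.** *Fix $m\ge2$. In class A, if $K=\min(k,N-k)\ge4m$, then*
$$
\gamma_k\,\mathbb E(f_{k+m}-f_{k+1-m})\le C_m(\log K)^{-1/2}.
$$
*In class C, if $N\ge4m$, then $\mathbb Ex_1\,\mathbb Eq_m\le C_m(\log N)^{-1/2}$.*

*Proof.* Put $d=d_k$ and $u_i=\big(x_i-\frac{x_k+x_{k+1}}2\big)^{-1}$, so that $|u_i|\le2/d$. Let $H$ be the smaller of $\sum_{i>k}|u_i|$ and $\sum_{i\le k}|u_i|$. Define
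$$
V_i=(u_i-\theta_+)_+\quad(i>k),\qquad V_i=-(|u_i|-\theta_-)_+\quad(i\le k),
$$
where $\theta_\pm\ge0$ are chosen so that $\sum|V_i|=H$ on each side. One of $\theta_\pm$ is zero. The set $I=\{i:V_i\neq0\}$ is a block containing $k$ and $k+1$, and $\sum V_i=0$. We claim that

$$
\mathbb E\sum_iV_if_i\le8\,\mathbb Ed^{-2}. \tag{10}
$$

For $i,j\in I$,
$$
\frac{V_i-V_j}{x_i-x_j}=-u_iu_j\,\frac{V_i-V_j}{u_i-u_j}\le-u_iu_j ,
$$
because the last quotient equals $1$ for indices on the same side and lies in $[0,1]$ for indices on opposite sides. These pairs contribute at most $-(\sum_Iu_i)^2+\sum_Iu_i^2\le\sum_Iu_i^2$ to (6).

For $j\notin I$ we have $\sum_IV_i/(x_i-x_j)\le0$. Indeed, $1/(x_i-x_j)$ decreases along $I$, while $V$ has sum zero and changes sign once, from negative to positive.

It remains to bound the divergence. Suppose $\theta_+>0$, the other case being symmetric. With $I_+=\{i\in I:i>k\}$ we have $\theta_+=|I_+|^{-1}\sum_Iu_i$. Almost everywhere,
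$$
\operatorname{div}V=-\sum_Iu_i^2+\frac4{d^2}+\frac1{|I_+|}\Big(\sum_{I_+}u_i^2-\frac12\sum_Iu_i^2\Big)\le-\sum_Iu_i^2+\frac8{d^2}.
$$
This proves (10).

Put $\phi_j=f_{k+j}-f_{k+1-j}$ and $r_j=x_{k+j}-x_{k+1-j}$. The sum $\sum_{i>l}V_i$ is nonnegative and at least $H-2|l-k|/d$. Summation by parts therefore gives $\sum V_if_i\ge\phi_m(H-2m/d)$.

Next apply (6) to the field $(e_{k+m}-e_{k+1-m})/d$. It has zero divergence, and the particles outside $[k+1-m,k+m]$ contribute negatively. By Lemmas 3 and 4(i),
$$
\mathbb E\frac{\phi_m}d\le4m\,\mathbb E\Big[\frac1d\Big(\frac1{d_{k+m-1}}+\frac1{d_{k+1-m}}\Big)\Big]\le\frac{C_m}{\gamma_k^2}.
$$
Together with (10), this gives $\mathbb E[\phi_mH]\le C_m\gamma_k^{-2}$.

For a lower bound, (8) with $B=[k+1-2j,k+2j]$ gives $\mathbb E[r_j\phi_j]\le64j$ for $j\le K/2$. Also $H\ge\sum_{j\le K}1/r_j$, and $\phi_j$ increases with $j$. By Cauchy–Schwarz,
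$$
\mathbb E[\phi_mH]\ge\sum_{m\le j\le K/2}\frac{(\mathbb E\phi_m)^2}{\mathbb E[r_j\phi_j]}\ge(\mathbb E\phi_m)^2\sum_{m\le j\le K/2}\frac1{64j}.
$$
The first assertion follows.

In class C, the fields $(1/x_i)_i$ and $e_1/x_1$ give
$$
\mathbb E\sum_i\frac{q_i}{x_i}=\mathbb E\sum_i\frac1{x_i^2},\qquad 0\le\mathbb E\frac{q_1}{x_1}=\mathbb E\Big[\frac1{x_1^2}-\sum_{j>1}\frac4{x_j^2-x_1^2}\Big].
$$
Hence $\mathbb E\sum q_i/x_i\lesssim(\mathbb Ex_1)^{-2}$. The field $(x_i\mathbf 1_{i\le2j})_i$ gives $\mathbb E\sum_{i\le2j}x_iq_i\le10j^2$, so $\mathbb E[x_jq_j]\le10j$. Thus $\mathbb E[q_j/x_j]\ge(\mathbb Eq_m)^2/(10j)$ for $m\le j\le N/2$. Sum over $j$. ∎

### C. The force at the top

This subsection concerns the wall model only. Put $z_i=x_N-x_{N-i}$, and let $\bar x_m$ be the mean of the top $m$ positions. By Brownian scaling we may assume $\mathbb E\bar x_N=1$.

**Proposition 6.** *For large $N$, uniformly in the concave wall and in $t$:*

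*(i) $\mathbb Ex_N\asymp1$, and $\mathbb Ez_i\asymp(i/N)^{2/3}$ for $1\le i<N$.*

*(ii) $\gamma_{N-1}\,\mathbb E(f_N-f_{N-m})\le C_mN^{-1/3}$ for each fixed $m$.*

*(iii) $\operatorname{Var}\bar x_m\lesssim m^{-2/3}N^{-4/3}$ for $1\le m\le N$.*

*Proof.* We use the Brascamp–Lieb inequality [17]. For a density $e^{-W}$ on a convex set, with $W$ strictly convex, and a linear function $\ell$, it states that

$$
\operatorname{Var}\ell\le\mathbb E\sup_{v\neq0}\frac{\ell(v)^2}{\operatorname{Hess}W(v,v)}. \tag{11}
$$

*Step 1: the thickness of the layer controls the wall near $t$.* Apply Lemma 4(iii) to all $N$ particles, with $m=\lfloor\varepsilon N\rfloor$ and $\varepsilon$ a small constant. With probability at least $1/2$ we have $x_N\le2x_{N-m}\le2\bar x_N/\varepsilon$. By tightness, $\mathbb Ex_N\asymp1$. By Lemma 3, each fixed positive or negative moment of $x_N$ is bounded for large $N$.

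The law of the matrix path is Gaussian times an even log-concave weight. So (11) gives
$$
\mathbb E|M(\tau)-M(t)|^2\le3N^2|\tau-t|.
$$
Since $\|M\|\le\sqrt N|M|$ and $\mathbb E\|M(t)\|=N$, the cases $\tau=0,T$ give $\min(t,T-t)\ge1/(3N)$. Put $\delta=1/(48N)$. Then $\mathbb E\|M(\tau)-M(t)\|\le N/4$ for $|\tau-t|\le\delta$.

Let $\kappa(\tau)=(1-|\tau-t|/\delta)_+$. Integrate by parts along the field $\kappa(\cdot)M(t)$ on path space. The computation is finite-dimensional because $\lambda$ has finitely many atoms, and it gives
$$
2N^2+N=\frac1\delta\,\mathbb E\big\langle M(t),\,2M(t)-M(t-\delta)-M(t+\delta)\big\rangle+\int\kappa(\tau)\,\mathbb E\big\langle\nabla\|M(\tau)\|,M(t)\big\rangle\,\lambda(d\tau).
$$
The first term on the right is $O(N^2)$, because $\mathbb E|M(t)|^2\lesssim N$. The scalar product in the integral is at least $\|M(t)\|-2\|M(\tau)-M(t)\|$, whose mean is at least $N/2$. Hence

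$$
\lambda([t-\delta/2,\,t+\delta/2])\lesssim N. \tag{12}
$$

*Step 2: the size of the force.* By the Markov property, $Q=Q^-(t,\cdot)+Q^+(t,\cdot)$, where
$$
e^{-Q^+(\tau,M)}=e^{-|M|^2/2(T-\tau)}\,\mathbb E_{\rm bridge}\Big[e^{-\int_{(\tau,T)}\|M(s)\|\lambda(ds)}\,\Big|\,M(\tau)=M\Big]
$$
and $Q^-$ is the corresponding function of the past. Regard $Q^+$ as a function of the eigenvalues and put $b_i=\partial_iQ^+$. Then $0\le b_1\le\dots\le b_N$, and $b$ grows at most linearly in $x$.

When $\tau$ passes an atom of $\lambda$, every $b_i$ drops by the mass of that atom. Between atoms, $e^{-Q^+}$ is a Gaussian convolution, up to a factor depending only on $\tau$. So $Q^+$ is smooth there, and its Hessian is at most the inverse of the time to the next atom or to $T$.

The conditioned particles form a diffusion that never reaches the boundary of the chamber. Its space-time generator is
$$
\mathcal L=\partial_\tau+\tfrac12\sum_i\partial_i^2+\sum_i(\partial_i\log h-b_i)\,\partial_i .
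$$
Extend the indices to $-N,\dots,N$ by $x_{-k}=-x_k$ and $b_{-k}=-b_k$, so that $x_0=b_0=0$. Put $m_0=\frac12$ and $m_k=1$ otherwise. Differentiating the backward heat equation for $e^{-Q^+}$ gives, between atoms,

$$
\mathcal Lb_i=\sum_{k\ne i}m_k\frac{b_i-b_k}{(x_i-x_k)^2},\qquad \mathcal Lx_i=\sum_{k\ne i}\frac{m_k}{x_i-x_k}-b_i . \tag{13}
$$

We use the following consequence of the Itô–Tanaka formula. Let $Z$ be the maximum of $0$ and finitely many smooth functions $Z_\alpha$. Suppose that $Z$ has at most linear growth, and that $\mathcal LZ_\alpha\ge0$ wherever $Z_\alpha=Z>0$. Then $Z$ is a submartingale along the diffusion, from any starting point.

Choose times $\tau_1\in(t+\delta/8,t+\delta/4)$ and $\tau_2\in(t+\delta/3,t+\delta/2)$ that are not atoms. For $y_i=b_i-x_i/(\tau_2-\tau)$, equation (13) gives
$$
\mathcal Ly_i=\sum_{k\ne i}m_k\frac{y_i-y_k}{(x_i-x_k)^2}+\frac{y_i}{\tau_2-\tau}.
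$$
This is nonnegative when $y_i=\max_{k>0}y_k>0$: pair $k$ with $-k$ and use $|x_i-x_k|\le x_i+x_k$. So $\max(0,y_1,\dots,y_N)$ is a submartingale between atoms. At an atom it drops by at most the mass of the atom. It vanishes near $\tau_2$, because the Hessian is bounded there and $b_i=0$ when $x_i=0$. By (12),
$$
0\le b_i\lesssim N(1+x_i)\qquad(i>0,\ t\le\tau\le\tau_1).
$$

*Step 3: the force is Lipschitz away from the wall.* Let $\psi(x)=x-1/x$ and $\Lambda=C_1N+2/(\tau_1-\tau)$, with $C_1$ a large constant. Then $\Lambda'\le\Lambda^2/2$. For $k>0$, now put $y_k=b_k-\Lambda\psi(x_k)$. By (13),
$$
\mathcal Ly_i=\sum_{k\ne i}m_k\Big[\frac{b_i-b_k}{(x_i-x_k)^2}-\frac{\Lambda\psi'(x_i)}{x_i-x_k}\Big]+\frac\Lambda{x_i^3}+\Lambda\psi'(x_i)b_i-\Lambda'\psi(x_i).
$$
Suppose that $y_i-y_j$ is positive and maximal among the pairs $i>j>0$. Put $\Psi=\psi(x_i)-\psi(x_j)$ and $P=\psi'(x_j)=1+x_j^{-2}$. We bound three groups of terms in $\mathcal L(y_i-y_j)$.

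First consider the indices with $x_k>x_j/2$. For these the bracket equals
$$
\frac{y_i-y_k}{(x_i-x_k)^2}+\frac\Lambda{x_i^2x_k},
$$
and we count $\Lambda/x_i^3$ as the second summand for $k=i$. By maximality, $y_k\le y_i$ for $k\ge j$, and $y_k\ge y_j$ for $0<k\le i$. So for each $k$ the first summands make a nonnegative contribution to $\mathcal L(y_i-y_j)$. This is immediate for $j\le k\le i$. For $k>i$ it holds because $x_k$ is closer to $x_i$ than to $x_j$, and for $k<j$ because it is closer to $x_j$. The second summands contribute at least
$$
-\Lambda\big(x_j^{-2}-x_i^{-2}\big)\frac{2N}{x_j}\ge-4N\Lambda P\Psi .
$$

Next consider the indices with $x_k\le x_j/2$. Put $\alpha=x_j-x_k\ge x_j/2$ and $\alpha'=x_i-x_k\ge x_i/2$. The terms containing $\Lambda$ contribute $\Lambda(\psi'(x_j)/\alpha-\psi'(x_i)/\alpha')\ge0$. By Step 2, $0\le b_j-b_k\lesssim N(1+\alpha)$. Also $\alpha^{-2}-\alpha'^{-2}\le8\Psi/\alpha$. Since $b_i\ge b_j$,
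$$
\frac{b_i-b_k}{\alpha'^2}-\frac{b_j-b_k}{\alpha^2}\ge-(b_j-b_k)(\alpha^{-2}-\alpha'^{-2})\ge-CNP\Psi .
$$
These indices contribute at least $-CN^2P\Psi$ in total.

Finally, since $b_i-b_j>\Lambda\Psi$, the remaining terms are
$$
\Lambda\big[P(b_i-b_j)-(x_j^{-2}-x_i^{-2})b_i\big]-\Lambda'\Psi\ge\big(\tfrac12\Lambda^2-CN\Lambda\big)P\Psi .
$$

Thus $\mathcal L(y_i-y_j)\ge0$ if $C_1$ is large. The maximum of $0$ and the differences $y_i-y_j$ with $i>j$ is at most $b_N$. It does not jump at atoms, and it vanishes near $\tau_1$ by the Hessian bound. It therefore vanishes at time $t$. The same argument applies to $Q^-$. For $i>j$ we obtain

$$
0\le q_i\lesssim N(1+x_i),\qquad q_i-q_j\lesssim N\Big(1+\frac1{x_ix_j}\Big)(x_i-x_j). \tag{14}
$$

*Step 4: the scale of the edge.* By (4), $f_j=q_j-\omega_j$ with $\omega_j=2/x_j+\sum_{l\ne j}2/(x_j+x_l)$. So (14) gives

$$
0\le f_N-f_j\le\min\big\{CN(1+x_j^{-2})(x_N-x_j),\ q_N+\omega_j\big\}. \tag{15}
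$$

Applying (6) to the fields $(1+x_N^{-2})e_N$ and $x_N^{-2}(1,\dots,1)$ gives
$$
\mathbb E\Big[(1+x_N^{-2})\sum_i\frac1{z_i}\Big]\lesssim N,\qquad\mathbb E\Big[x_N^{-2}\sum_j\omega_j\Big]\lesssim N^2 .
$$
Use the first bound in (15) when $x_j\ge x_N/2$ and the second otherwise. This yields
$$
\mathbb E\sum_i\frac{f_N-f_{N-i}}{z_i^2}\lesssim N^2 .
$$

For $\eta>0$ let $\varphi(z)=1/z-1/(z+\eta)$. Apply (6) to $V=\sum_i\varphi(z_i)(e_N-e_{N-i})$. The difference quotient of $1/z$ between $z_i$ and $z_j$ is $-1/(z_iz_j)$, and similarly for $1/(z+\eta)$. The right side of (6) therefore combines into squares:

$$
\mathcal R(\eta):=\mathbb E\Big[\Big(\sum_i\varphi(z_i)\Big)^2+\sum_i\varphi(z_i)^2\Big]=\eta\,\mathbb E\sum_i\frac{f_N-f_{N-i}}{z_i(z_i+\eta)}. \tag{16}
$$

Hence $\mathcal R(\eta)\lesssim N^2\eta$, and $\mathcal R(\eta)/\eta$ is nonincreasing. Since $z_i\le x_N$, we have $\mathcal R(1)\gtrsim N^2$. So $\mathcal R(\eta)\asymp N^2\eta$ for $\eta\le1$.

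Put $\bar z_i=\mathbb Ez_i$. At $\eta=\bar z_i$, Jensen's inequality gives $i^2/(4\bar z_i^2)\le\mathcal R(\bar z_i)$. Hence $\bar z_i\gtrsim(i/N)^{2/3}$.

For the converse, Lemma 3 bounds the $L^2$ norm of $\varphi(z_l)$ by $C/\bar z_l$, and also by $C\eta/\bar z_l^2$ when $l\ge2$. Take $\eta=L(i/N)^{2/3}$ and split the sum over $l$ at $i$ and at $L^3i$. If $\eta\le1$, then
$$
\sqrt L\,N^{2/3}i^{1/3}\lesssim\sqrt{\mathcal R(\eta)}\lesssim N^{2/3}i^{1/3}+L^3i/\bar z_i .
$$
Choosing $L$ to be a large constant gives $\bar z_i\lesssim(i/N)^{2/3}$. If $\eta>1$, this bound follows from $\mathbb Ex_N\lesssim1$. This proves (i).

In particular $\mathbb Ex_{N-m}\asymp1$ for fixed $m$. Part (ii) now follows from the first bound in (15) and Lemma 3.

*Step 5: concentration.* The Hessian of $Q-2\log h$, evaluated on a vector $v$, is at least
$$
2\sum_{i<j}\Big[\frac{(v_i-v_j)^2}{(x_i-x_j)^2}+\frac{(v_i+v_j)^2}{(x_i+x_j)^2}\Big].
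$$
This is at least $(N-1)|v|^2/x_N^2$, so (11) gives $\operatorname{Var}\bar x_N\lesssim N^{-2}$. It is also at least $2m'z_{m'-1}^{-2}\sum(v_i-\bar v)^2$, where the sum and the mean $\bar v$ are over the top $m'$ indices. For $m<m'\le\min(2m,N)$, (11) then gives
$$
\operatorname{Var}(\bar x_m-\bar x_{m'})\le\frac{\mathbb Ez_{m'-1}^2}{2m^2}\lesssim m^{-2/3}N^{-4/3}.
$$
Summing the standard deviations along $m,2m,4m,\dots,N$ proves (iii). ∎

### D. Reduction to free fermions

By a *fermion gas* we mean a law of $n$ ordered points in a bounded open interval $J$, with density proportional to

$$
\Delta(u)^2\prod_ie^{-U(u_i)},\qquad U(u)=\theta u-\sum_jc_j\log|u-y_j|. \tag{17}
$$

Here the sum is finite, $c_j>0$, and the real points $y_j$ lie outside $J$ and include both of its ends. If $J=(-R,R)$ and $U$ is even, the associated *odd gas* is the law on $(0,R)$ obtained by replacing $\Delta$ with $h$.

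We treat three settings together: the bulk in class A, the top of the wall model, and the bottom in class C. Given $n$, put respectively
$$
p=k-\lfloor n/2\rfloor,\qquad p=N-n,\qquad p=0\ \ (\text{with }x_0=0).
$$
Let $u_i=x_{p+i}-x_p$ for $1\le i\le n$. Put $R=x_{p+n+1}-x_p$ in the first and third settings, and $R=2\,\mathbb Ez_n$ in the second.

**Proposition 7.** *In each setting there are $n=n_N\to\infty$ and a $\sigma$-field $\mathcal G$, with respect to which $R$ is measurable, such that the following holds. The total variation distance between the conditional law of $u$ and a $\mathcal G$-measurable fermion gas on $(0,R)$ tends to zero in probability. In the third setting the fermion gas is replaced by an odd gas.*

*Proof.* By a diagonal argument it suffices to work with fixed $n$, allowing an error that vanishes as $n\to\infty$. At the top we may restrict to the event $u_n<R$, whose complement has probability at most $1/(2n+1)$ by (7).

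For a log-concave probability $\nu$ on a convex set, the isoperimetric inequality of [26] gives $\int|\chi-\int\chi\,d\nu|\,d\nu\le\operatorname{diam}\cdot\int|\nabla\chi|\,d\nu$. So a probability $\mu\propto e^{-\Phi}\nu$ satisfies

$$
\|\mu-\nu\|_{\rm TV}\le\operatorname{diam}\cdot\,\mathbb E_\mu|\nabla\Phi|. \tag{18}
$$

In the third setting let $\mathcal G$ be generated by $x_{n+1},\dots,x_N$. Deleting $Q$ from the conditional density leaves an odd gas. By (18) the error is at most $nR\,\mathbb E[q_n\mid\mathcal G]$. This tends to zero in probability by Lemma 4(i) and Proposition 5.

In the other two settings only differences of forces are small. We therefore vary $u$ while keeping the centre of mass of a much larger block fixed. Choose units with $\gamma_p=1$, so that $R$ is tight.

For every $L$ there is an $L'$, depending only on $L$, such that some $j\in[L,L']$ has $j\gamma_{p-j}^2\ge L$. Otherwise Lemma 4(i) would give $\mathbb E(x_{p+1}-x_{p-j})\le C_L+2\sqrt{Lj}$ for all $j\le L'$, which contradicts Lemma 4(ii) for large $L'$.

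Put $p'=p-j$. Let $B=\{p'+1,\dots,p+n+1\}$ in the bulk and $B=\{p'+1,\dots,N\}$ at the top. Write $b=|B|$ and $\phi=f_{\max B}-f_{\min B}$. If $L\to\infty$ slowly enough, Propositions 5 and 6(ii) give
$$
b\to\infty,\qquad b\gamma_{p'}^2\to\infty,\qquad\mathbb E\phi\to0 .
$$

Let $I=\{p+1,\dots,p+n\}$ and $v_j=x_j-x_p$, so that $v_{p+i}=u_i$. Let $\mathcal G$ be generated by the positions outside $B$, the sum $\sum_Bx_j$, and the $v_j$ with $j\in B\setminus I$. For $j\in B$ we then have
$$
x_j=c+v_j-s,\qquad s=\frac1b\sum_iu_i\in[0,nR/b],
$$
where $c$ is $\mathcal G$-measurable. Put $W(x)=-2\sum_{l\notin B}\log|x-x_l|$. The conditional density of $u$ is proportional to

$$
\Delta(u)^2\prod_{i\le n}\ \prod_{j\in B\setminus I}(u_i-v_j)^2\ \exp\Big(-\sum_{j\in B}W(c+v_j-s)-F(x)\Big). \tag{19}
$$

With probability tending to one, $nR/b$ is less than half of each gap bordering $B$. In that case $u$ ranges over the whole ordered simplex in $(0,R)$. We have $\partial F/\partial u_i=f_{p+i}-b^{-1}\sum_Bf_j$, which is at most $\phi$ in absolute value. So by (18) we may delete $F$ from (19).

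Let $W_2$ be the supremum of $W''$ over the interval swept by the block. By (9), applied to the bordering gaps, and by Lemma 3, $W_2/(1+\gamma_{p'}^{-2})$ is bounded in probability. Taylor's formula gives, uniformly in $u$,
$$
\sum_{j\in B}W(c+v_j-s)=\text{const}+\sum_iW(c+u_i)-s\Big[nW'(c)+\sum_{j\in B\setminus I}W'(c+v_j)\Big]+O_n\big(R^2W_2/b\big).
$$
The error tends to zero in probability. The term in $s$ is a multiple of $\sum u_i$, so what remains has the form (17). At the top we finally insert a factor $\prod_i(R-u_i)^{\epsilon}$, with $\epsilon>0$ so small that the change in total variation is negligible. ∎

## IV. Determinantal structure and the large-$N$ limit

### A. Determinantal structure

A fermion gas is determinantal with kernel
$$
K(x,y)=e^{-(U(x)+U(y))/2}\sum_{j<n}p_j(x)p_j(y),
$$
where the $p_j$ are the orthonormal polynomials for $e^{-U}$. We have little information about the points $y_j$ in (17), so we need a result that assumes nothing about them.

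**Proposition 8.** *Consider fermion gases of $n\to\infty$ points on $J=(-1,1)$. Suppose that $n^{-1}K(x,x)\,dx$ converges weakly to a measure $\sigma$ that is not a point mass. Then $\sigma$ has no atoms, its support is an interval $[\alpha,\beta]$, and it has a continuous positive density $\rho$ on $(\alpha,\beta)$. Moreover:*

*(a) If $E_n\to E\in(\alpha,\beta)$, then $K$, centred at $E_n$ and rescaled by the length $1/(n\rho(E))$, converges locally uniformly to $S$.*

*(b) If $k/n\to1/2$ and $E$ is the median of $\sigma$, then $\big(n\rho(E)(u_{k+j}-u_k)\big)_j\Rightarrow(\xi_j)_j$.*

*(c) If $\beta<1$, there are $\beta_n$ and $\ell_n$ such that $\big((u_{n-j}-\beta_n)/\ell_n\big)_j\Rightarrow(a_j)_j$.*

*Proof.* We pass to subsequences freely, and constants may depend on the sequence. Identity (6) holds with $f_i=U'(u_i)$, since the weight vanishes at both ends of $J$.

*Step 1: compactness.* Let $x_*$ minimize the convex function $U$. By (6),
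$$
\int U'(x)K(x,x)\,dx=0,\qquad\int(x-x_*)U'(x)K(x,x)\,dx=n^2 .
$$
Since $\sigma$ is not a point mass, one side of $x_*$ carries mass at least $cn$ at distance at least $c$. As $|U'|$ increases away from $x_*$, the second identity bounds $\int|U'|K$ over that side by $Cn^2$. The first identity gives the same bound on the other side.

Now take $V_i=\chi(u_i)$, with $\chi$ increasing, $|\chi|\le1$, and of slope $1/(2r)$ on a given interval of length $2r$. By (6), this interval has $\sigma$-measure $O(\sqrt r)$. So $\sigma$ has no atoms.

There are therefore two points of $J$, each with positive mass on both sides. By monotonicity $|U'|\le Cn$ at both, and so $U''\le Cn$ somewhere between them. Since $U''(z)=\sum_jc_j(z-y_j)^{-2}$, the functions $U'/n$ are locally bounded on $\Omega=(\mathbb C\setminus\mathbb R)\cup J$. We may assume $U'/n\to v$, with $v$ analytic and $v'\ge0$ on $J$.

Let $r_n=\int xp_np_{n-1}e^{-U}dx\le1$ and $\psi=(\psi_1,\psi_2)=\sqrt{r_ne^{-U}}\,(p_n,p_{n-1})$. Write $U'[z,y]=(U'(z)-U'(y))/(z-y)$ and $A_{j,l}(z)=r_n\int U'[z,y]\,p_jp_l\,e^{-U}dy$. The Christoffel–Darboux formula and the ladder relations for weights that vanish at the endpoints [27] state that

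$$
K(x,y)=\frac{\psi_1(x)\psi_2(y)-\psi_2(x)\psi_1(y)}{x-y},\qquad\psi'=\mathcal D\psi,\qquad
\mathcal D=\begin{pmatrix}-A_{n,n-1}-\frac12U'&A_{n,n}\\-A_{n-1,n-1}&A_{n,n-1}+\frac12U'\end{pmatrix}, \tag{20}
$$

$$
\det\mathcal D(z)=\int U'[z,y]K(y,y)\,dy-\tfrac14U'(z)^2. \tag{21}
$$

For $z$ in a compact subset of $\Omega$, the form of $U$ gives
$$
|U'[z,y]|\le C\,U'[0,y]\le Cn+Cy\,(U'(y)-U'(0)).
$$
Also $\int yU'p_j^2e^{-U}dy=2j+1$. So $\mathcal D/n$ is locally bounded on $\Omega$, and we may assume that it converges to an analytic matrix $\mathcal D_\infty$. Put $\Theta=\det\mathcal D_\infty$.

*Step 2: the density.* Let $G(z)=\int K(x,x)(z-x)^{-1}dx$. Apply (6) with $V_i=1/(z-u_i)$ and use (21). The variance of a linear statistic $\sum\chi(u_i)$ is at most $\int|\chi|^2K(x,x)\,dx$. Hence, for $\operatorname{Im}z>0$,

$$
\Big|\big(G(z)-\tfrac12U'(z)\big)^2+\det\mathcal D(z)\Big|\le\frac{|\operatorname{Im}G(z)|}{\operatorname{Im}z}. \tag{22}
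$$

In the limit, $H(z)=\int(z-x)^{-1}\sigma(dx)-v(z)/2$ satisfies $H^2=-\Theta$. So $\sigma$ has density $\rho=\sqrt{\Theta_+}/\pi$.

In a gap of the support, $H$ would be real and strictly decreasing, and would vanish at both ends. So there is no gap.

Suppose that $\Theta(x_0)=\Theta'(x_0)=0$ at a point $x_0\in J$ of the support. Then $\Theta''(x_0)\ge0$, and $H^2=-\Theta$ forces $\operatorname{Im}H(x_0+i\eta)=o(\eta)$ as $\eta\downarrow0$. But
$$
-\frac{\operatorname{Im}H(x_0+i\eta)}\eta=\int\frac{\sigma(dx)}{(x-x_0)^2+\eta^2}+\frac{v'(x_0)}2+o(1)
$$
is bounded away from zero. Hence $\Theta>0$ on $(\alpha,\beta)$, and $\Theta'(\beta)<0$ if $\beta<1$.

*Step 3: the kernels up to a constant.* In the bulk put $x=E_n+\ell s$ with $\ell=1/(n\sqrt{\Theta(E)})$. Then $\ell\mathcal D$ converges to a constant traceless matrix of determinant one, which has no real eigenvector. Solving (20) gives, locally uniformly,
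$$
\ell K=\kappa_n\Big[\frac{\sin(s-s')}{\pi(s-s')}+o(1)\Big]
$$
for some $\kappa_n>0$.

At the edge, let $\beta_n\to\beta$ be the simple real zero of $\det\mathcal D$. Put $x=\beta_n+\ell s$ with $\ell=\ell_n=(n^2|\Theta'(\beta)|)^{-1/3}$. A rotation of $\psi$ does not change $K$, and it brings $\mathcal D(\beta_n)$ to the form $\begin{pmatrix}0&nb_n\\0&0\end{pmatrix}$. Here $b_n$ stays away from zero, because the zero of $\Theta$ is simple.

In the variables $(y,\tilde y)=(\psi_1,n\ell b_n\psi_2)$, the system converges to $y'=\tilde y$, $\tilde y'=sy$. So
$$
\ell K=\pm\kappa_n\Big[\frac{y(s)y'(s')-y'(s)y(s')}{s-s'}+o(1)\Big]
$$
for a nonzero real solution $y$ of Airy's equation. The diagonal $y'^2-sy^2$ is positive for $s<0$, so the sign is $+$. The diagonal must then be nonnegative everywhere, and its derivative is $-y^2$. Hence $y$ is square integrable at $+\infty$, and we may take $y=\operatorname{Ai}$.

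*Step 4: the constant is one.* In either case let $\tilde\rho(s)=\ell K(x,x)$ and
$$
m_n(\eta)=\int\frac{\eta\,\tilde\rho(s)}{s^2+\eta^2}\,ds .
$$
This is $-\ell\operatorname{Im}G$ at the point $s=i\eta$. At that point $\ell\operatorname{Im}U'\to0$, while $-\ell^2\det\mathcal D$ tends to $-1$ in the bulk and to $i\eta$ at the edge.

Inequality (22) first gives $\limsup_nm_n(\eta)\le C\sqrt\eta$ for $\eta\ge1$. It then shows that every limit point of $m_n(\eta)$ equals $1+o(1)$ in the bulk and $\sqrt{\eta/2}+o(1)$ at the edge, as $\eta\to\infty$. These are also the leading asymptotics of the same integral for the sine and Airy kernels.

For $L\ge\eta$, the region $|s|>L$ contributes at most $2\eta\,m_n(L)/L$ to $m_n(\eta)$. This is negligible when $n\to\infty$ and then $L\to\infty$. Hence $\kappa_n\to1$. This proves (a), and the local convergence to the Airy process.

*Step 5: no particle lies beyond the edge.* Work in the edge variables $s_k=(u_k-\beta_n)/\ell$. Apply (6) to $\sum_{k<n}\chi(s_k)(e_{k+1}-e_k)$, with $\chi\ge0$ smooth and compactly supported. Since $U$ is convex,
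$$
\mathbb E\sum_{k<n}\chi(s_k)\sum_{l<k}\Big[\frac1{s_k-s_l}-\frac1{s_{k+1}-s_l}\Big]\le\mathbb E\sum_{k<n}\Big[|\chi'(s_k)|+\frac{2\chi(s_k)}{s_{k+1}-s_k}\Big].
$$
The right side is bounded. Indeed, the kernel converges with its derivatives, so the two-point function is locally $O(|s-s'|^2)$.

Suppose that a particle escaped to $+\infty$ with probability bounded below. On that event, the particle $s_k$ that converges to $a_0$ has $s_{k+1}\to\infty$. But $\sum_{j\ge1}1/(a_0-a_j)=\infty$ almost surely, since $-a_j$ grows like $j^{2/3}$. Taking $\chi=1$ on a large interval, Fatou's lemma gives a contradiction. This proves (c).

*Step 6: a single index.* We use three known facts.

- In a determinantal process with a finite-rank projection kernel, the number of points in a set is a sum of independent Bernoulli variables [28].
- Such a sum, with mean $\mu$ and variance $\varsigma^2$, takes the value $j$ with probability $(2\pi\varsigma^2)^{-1/2}e^{-(j-\mu)^2/2\varsigma^2}+O(\varsigma^{-1.7})$ [13, Lemma 7].
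- If the range of one projection is contained in that of another, the two processes can be coupled so that the first is a subset of the second [28].

Let $\mathcal N_x$ be the number of points to the left of $x$, with mean $\mu(x)$ and variance $\varsigma(x)^2\le n$. By (a),
$$
\varsigma(x)^2=\iint_{y<x<y'}K(y,y')^2\,dy\,dy'\longrightarrow\infty
$$
uniformly near $E$. Fix $L$. Start from the point where $\mu=k$, and let $x_\pm$ be the first points on either side where $|\mu-k|=L\varsigma$. Both tend to $E$. By Chebyshev's inequality, $u_k\in[x_-,x_+]$ with probability at least $1-2L^{-2}$.

The law given $u_k=x$ is the Palm law at $x$, conditioned on $\mathcal N_x=k-1$. By (a), the Palm law converges locally to that of $\xi$. It remains to show, uniformly for $x\in[x_-,x_+]$, that the extra conditioning does not affect a window about $x$ whose length is a fixed multiple of $1/n$.

Under the Palm law, let $r$ be the number of other points in this window. It has bounded exponential moments. Given these points, the points outside form a projection process. Its range has codimension $r$ in the range obtained when $r=0$. Likewise, the Palm process without the point $x$ has codimension one in the original process. By the third fact, the conditional mean and standard deviation of $\mathcal N_x$ are $\mu(x)+O(1+r)$ and $\varsigma(x)+O(1+r)$.

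By the first two facts, for $r\le\sqrt\varsigma$ the conditional probability of $\mathcal N_x=k-1$ equals
$$
(1+o(1))\,(2\pi\varsigma^2)^{-1/2}e^{-(k-\mu)^2/2\varsigma^2},
$$
whatever the configuration in the window. The event $r>\sqrt\varsigma$ has probability $o(1/\varsigma)$. So the conditioning changes the law in the window by $o(1)$ in total variation. Letting $L\to\infty$ proves (b). ∎

### B. The large-$N$ limit

We now prove Theorems 1 and 2. Take the gas given by Proposition 7 and map its interval $J$ affinely onto $(-1,1)$. Its mean empirical measure $\sigma_N$ is a $\mathcal G$-measurable random measure. By compactness and Skorokhod's representation, along subsequences we may assume that, almost surely, $\sigma_N\to\sigma$ and the total variation distances tend to zero.

#### 1. Bulk regime

Apply Lemma 4(iii) to the window $x_p,\dots,x_{p+n+1}$ with $m=\lfloor\varepsilon n\rfloor$. By Markov's inequality, with probability at least $1-C\sqrt\varepsilon/r$, the measure $\sigma$ gives mass at least $\varepsilon/2$ to the closed $r$-neighbourhood of each end. Letting $\varepsilon\to0$ shows that both ends lie in the support almost surely. So Proposition 8(b) applies.

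Let $L_N$ be the mean of the central gap of the gas, in the original units. It is $\mathcal G$-measurable. We have shown that the conditional law of $((x_{k+j}-x_k)/L_N)_j$ converges in probability to that of $\xi$.

It remains to show that this scale is asymptotically deterministic. By Lemma 3, $L_N/\gamma_k$ is tight in $(0,\infty)$. So every subsequential limit of $((x_{k+j}-x_k)/\gamma_k)_j$ has the form $\Lambda\xi$, with $\Lambda$ independent of $\xi$. By (7), for every $m$,

$$
\frac{\mathbb E\Lambda^2}{(\mathbb E\Lambda)^2}\le\frac{\mathbb E(\Lambda\xi_m)^2}{(\mathbb E\Lambda\xi_m)^2}\le1+\frac1{2m+1}. \tag{23}
$$

Hence $\Lambda$ is constant, and $\mathbb E\xi_1=1$ gives $\Lambda=1$. This proves (a) in both theorems.

#### 2. Soft edge regime

Here $R=2\,\mathbb Ez_n$, and $z_n/\mathbb Ez_n\to1$ in probability by (7). So the top particle tends to the midpoint of $J$. By Lemma 4(iii), the extreme points of the support of $\sigma$ are $-1$ and $0$. Proposition 8(c) applies. The argument (23), with $z_m$ in place of $x_{k+m}-x_k$, gives
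$$
(z_j/w_N)_j\Rightarrow(a_0-a_j)_j .
$$
By Proposition 6(i), $w_N\asymp N^{-2/3}\mathbb Ex_N$.

To pass from gaps to positions, write
$$
x_{N-j}-\mathbb Ex_N=\big[(x_{N-j}-\bar x_m)-\mathbb E(x_N-\bar x_m)\big]+(\bar x_m-\mathbb E\bar x_m).
$$
After division by $w_N$, the last term has variance $O(m^{-2/3})$ by Proposition 6(iii). The bracket converges, jointly in $j$, to
$$
a_j-\mathbb Ea_0-(\bar a_m-\mathbb E\bar a_m),
$$
where $\bar a_m$ is the mean of $a_0,\dots,a_{m-1}$.

For the flat wall, the $x_k^2$ form a Laguerre ensemble, whose top points are known to converge to the Airy process [29]. Proposition 6(iii) in that case shows that $\operatorname{Var}\bar a_m\to0$. Letting $m\to\infty$ proves Theorem 1(b).

#### 3. Hard-wall edge regime

The odd gas of $n$ points is the projection process for the odd polynomials of degree less than $2n$. Its kernel on $(0,1)$ is $K(x,y)-K(x,-y)$, where $K$ is the kernel of the symmetric fermion gas of $2n$ points.

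By (20), $\int|xK(x,-x)|\,dx\le1$. So away from the origin, the two gases have proportional limiting mean empirical measures. By Lemma 4(iii), these limits charge every neighbourhood of $1$. The symmetric limit therefore has $\pm1$ in its support, and Proposition 8(a) applies at $E=0$.

The rescaled kernel of the odd gas thus converges to $S(x,y)-S(x,-y)$. The argument (23), with $x_m$ in place of $x_{k+m}-x_k$, makes the scale deterministic. This proves (c), and completes the proofs of Theorems 1 and 2. ∎

## V. Conclusion

The three large-$N$ regimes that Gautié and Smith found for the semicircle hold, at one time, for every concave wall, uniformly in its shape, its height and the observation time. In the bulk and at the wall they follow from convexity alone. At the top, the Tracy–Widom law also uses the Brownian dynamics, which makes the force Lipschitz away from the wall however singular the curvature is.

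Our scales are exact mean values. We have not expressed them in terms of $g''(t)$, as predicted in [2] for high smooth walls. For general heights they depend on more than the curvature at $t$, as the flat wall already shows. We have not treated fixed $N$ or obtained a rate of convergence. Natural next steps are the joint law at several times, the top edge above non-concave walls, and the real symmetric version of Theorem 2.
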